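\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BR}{\mathrm{BayesRegret}(T,\pi^{\rm PS})}

\title{Learning to Optimize Without Confidence Sets:\\
A Short Proof of the Eluder Dimension Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Russo and Van Roy's bound on the Bayesian regret of posterior sampling in terms of eluder dimension and covering numbers. The proof uses no estimator, confidence set, or tail bound. Its main step exchanges the true and the sampled model in an exponential moment inequality and averages the two versions. The observed rewards cancel, leaving the squared distance between the two models at past actions. We recover the original bound under the original assumptions, with the leading constant halved. A small addition removes the logarithm of the horizon that accompanies the covering number.
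\end{abstract}

\section{Introduction.}

An agent who does not know his reward function must learn it from the actions he takes. Under \emph{posterior sampling}, or \emph{Thompson sampling}, he draws a reward function from his posterior in each period and acts as if it were the true one. Russo and Van Roy \cite[Propositions 9 and 10]{RV14} proved a guarantee for this rule that holds for every prior on every bounded class of reward functions. Over $T$ periods, the leading term of their Bayesian regret bound has order $\sigma\sqrt{dT\log(NT)}$. Here $\sigma$ is the noise level, $N$ is a covering number of the class, and $d$ is its \emph{eluder dimension}.

Their proof builds confidence sets around a least squares estimate. Showing that these sets contain the truth takes a martingale maximal inequality, a union bound over a cover, and a discretization lemma, which needs a second union bound to control the size of the noise. Regret is then bounded by the widths of the sets and the probability that they fail.

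We compare the sampled function directly with the true one. Confidence set arguments use the fact that, given the history, these two functions have the same law. They are also conditionally independent, so they may be \emph{exchanged} in an expression that involves both. One such exchange, in Lemma \ref{lem:swap}, replaces the whole construction just described. In particular, the noise drops out before any discretization error has to be estimated, and that error is then found by completing a square. What remains is the pigeonhole argument of \cite{RV14}, which we prove in a condensed form, and Jensen's inequality.

Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:form} sets out the model. Section \ref{sec:sym} records the symmetry on which the analysis rests. Section \ref{sec:bounds} proves two lemmas and derives the regret bounds from them.

\section{Related Literature.}\label{sec:lit}

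\subsection{Existing Proofs.}

The closest work is \cite{RV14} and its companion \cite{RV13}. Their route through confidence widths is also followed in the extension to reinforcement learning by Osband and Van Roy \cite{OV14}, in the treatment of eluder dimension by Foster and Rakhlin \cite{FR}, and recently by Pedramfar and Ravanbakhsh \cite{PR26}.

Other analyses of posterior sampling replace confidence sets with an information ratio \cite{RV16} or a decoupling coefficient \cite{Z22}. To reach the eluder dimension in this way, one must bound the intermediate quantity and also a cumulative estimation error. Foster et al.\ \cite[Section 6.2]{FKQR} make the connection through a disagreement coefficient, at the cost of additional logarithmic factors.

\subsection{Sources of the Argument.}

The regret identity \eqref{eq:regret} is standard; see Osband et al.\ \cite{ORV13}. The symmetry \eqref{eq:sym} is known in statistical physics as the Nishimori identity \cite[Lemma 1]{B19}. It is used in \cite{PR26} to equate two directed divergences, within an analysis that retains least squares confidence sets.

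The exponential moment inequality that starts our proof of Lemma \ref{lem:swap} is the usual one for sub-Gaussian noise, and it also underlies \cite[Lemma 3]{RV14}. For Gaussian noise and a finite class, Lemma \ref{lem:swap} is a form of the classical Bhattacharyya bound \cite{K67}. Our contribution is the exchange argument, which needs no likelihood and handles the cover in the same step, together with its use in place of confidence sets. We have not seen this argument elsewhere.

Lemma \ref{lem:eluder} is not new in substance. The idea of sorting actions into independent subsequences is from \cite[Proposition 8]{RV14}. Versions for a sequence of functions appear, for example, in Liu et al.\ \cite[Proposition 21]{LCSJ}, and Wang et al.\ \cite{WZWKS} pass from counts to sums by integrating over thresholds.

\section{Problem Formulation.}\label{sec:form}

The model is that of \cite{RV14}. Let $\F=\{f_\rho:\rho\in\Theta\}$ be a class of real functions on an action set $\A$. The true reward function is $f_\theta$, where $\theta$ has an arbitrary prior. In period $t$ the agent sees a possibly random set $\A_t\subseteq\A$, chooses $A_t\in\A_t$, and receives $R_t$. His information when choosing is
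\[
H_t=(\A_1,A_1,R_1,\ldots,\A_{t-1},A_{t-1},R_{t-1},\A_t).
\]
As in \cite{RV14}, maxima over $\A_t$ are assumed to be attained and measurability is taken for granted. Fix constants $C,\sigma>0$.

\begin{assumption}\label{as:bounded}
Every function in $\F$ takes values in $[0,C]$.
\end{assumption}

\begin{assumption}\label{as:noise}
The noise $\xi_t=R_t-f_\theta(A_t)$ satisfies
$\E[e^{\lambda\xi_t}\mid H_t,\theta,A_t]\le e^{\lambda^2\sigma^2/2}$ for all $t$ and all $\lambda\in\mathbb{R}$.
\end{assumption}

The posterior sampling policy $\pi^{\rm PS}$ uses fresh randomness to draw $\hat\theta_t$ from $\Prob(\theta\in\cdot\mid H_t)$, and chooses $A_t\in\arg\max_{a\in\A_t}f_{\hat\theta_t}(a)$. Its Bayesian regret is
\[
\BR=\E\sum_{t=1}^T\Big[\max_{a\in\A_t}f_\theta(a)-f_\theta(A_t)\Big].
\]

\begin{remark}
The policy can also be specified by drawing $A_t$ from the posterior law of an optimal action $A_t^*$. This case is included. Having drawn $A_t=a$, draw $\hat\theta_t$ from $\Prob(\theta\in\cdot\mid H_t,A_t^*=a)$. Given $H_t$, the pair $(\hat\theta_t,A_t)$ is then an independent copy of $(\theta,A_t^*)$.
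\end{remark}

For $\alpha\ge0$, let $N_\alpha$ be the least size of an $\alpha$-cover of $\F$ in the supremum norm. The Kolmogorov dimension is $\dim_K(\F)=\limsup_{\alpha\downarrow0}\log N_\alpha/\log(1/\alpha)$. The next definition combines Definitions 2 and 3 of \cite{RV14}.

\begin{definition}
Actions $a_1,\ldots,a_m$ form an \emph{$\epsilon$-eluder sequence} if for each $i$ there is a difference $g=f-\tilde f$ of two functions in $\F$ such that
\[
\sum_{j<i}g(a_j)^2\le\epsilon^2\qquad\text{and}\qquad g(a_i)>\epsilon .
\]
The \emph{eluder dimension} $\dim_E(\F,\epsilon)$ is the greatest length of an $\epsilon'$-eluder sequence with $\epsilon'\ge\epsilon$.
\end{definition}

From now on we fix $T\in\mathbb{N}$ and write $d=\dim_E(\F,1/T)$. Dimensions and covering numbers that appear in a bound are taken to be finite, since otherwise there is nothing to prove.

\section{Symmetry and a Regret Identity.}\label{sec:sym}

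Given $H_t$, the parameters $\theta$ and $\hat\theta_t$ are independent and identically distributed. Hence
\begin{equation}\label{eq:sym}
(H_t,\theta,\hat\theta_t)\quad\text{and}\quad(H_t,\hat\theta_t,\theta)\quad\text{have the same law.}
\end{equation}
Since $\A_t$ is part of $H_t$, it follows that
$\E\max_{a\in\A_t}f_\theta(a)=\E\max_{a\in\A_t}f_{\hat\theta_t}(a)=\E f_{\hat\theta_t}(A_t)$.
In terms of the \emph{discrepancy} $g_t=f_{\hat\theta_t}-f_\theta$, we therefore have
\begin{equation}\label{eq:regret}
\BR=\E\sum_{t=1}^T g_t(A_t).
\end{equation}

\section{Bounds for Arbitrary Function Classes.}\label{sec:bounds}

We show first that $g_t$ is small at past actions, and then that such discrepancies cannot often be large at the current action.

\subsection{Discrepancy at Past Actions.}

Let $Z_t=\sum_{s<t}g_t(A_s)^2$.

\begin{lemma}\label{lem:swap}
For all $t\le T$ and $\alpha\ge0$,
\[
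\E\exp\left(\frac{Z_t-4\alpha^2T}{8\sigma^2}\right)\le N_\alpha .
\]
\end{lemma}

\begin{proof}
Fix an $\alpha$-cover $Q$ of size $N_\alpha$, and for each $\rho\in\Theta$ fix $q_\rho\in Q$ with $\|f_\rho-q_\rho\|_\infty\le\alpha$. In Euclidean inner products and norms, identify a function with its vector of values at $A_1,\ldots,A_{t-1}$, and let $R=(R_1,\ldots,R_{t-1})$. For $\rho\in\Theta$ and $q\in Q$, define the following function of $H_t$:
\[
X(\rho,q)=\frac{\langle q-q_\rho,\,R-f_\rho\rangle}{2\sigma^2}-\frac{\|q-q_\rho\|^2}{8\sigma^2}.
\]
For fixed $q$, we have $X(\theta,q)=\sum_{s<t}(\lambda_s\xi_s-\lambda_s^2\sigma^2/2)$ with $\lambda_s=(q-q_\theta)(A_s)/(2\sigma^2)$. Both $\lambda_s$ and the earlier summands are determined by $(H_s,\theta,A_s)$. Applying Assumption \ref{as:noise} for $s=t-1,\ldots,1$ in turn gives $\E e^{X(\theta,q)}\le1$. By \eqref{eq:sym},
\begin{equation}\label{eq:two}
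\E e^{X(\hat\theta_t,\,q_\theta)}=\E e^{X(\theta,\,q_{\hat\theta_t})}\le\sum_{q\in Q}\E e^{X(\theta,q)}\le N_\alpha .
\end{equation}
When we average the first two exponents, $R$ cancels. With $u=q_{\hat\theta_t}-q_\theta$,
\[
\frac{X(\hat\theta_t,q_\theta)+X(\theta,q_{\hat\theta_t})}{2}
=\frac{2\langle u,g_t\rangle-\|u\|^2}{8\sigma^2}
=\frac{\|g_t\|^2-\|g_t-u\|^2}{8\sigma^2}
\ge\frac{Z_t-4\alpha^2T}{8\sigma^2},
\]
because $|g_t-u|\le2\alpha$ at every action. The claim follows from \eqref{eq:two} and $e^{(x+y)/2}\le(e^x+e^y)/2$.
\end{proof}

\subsection{Discrepancy at Current Actions.}

The second lemma is deterministic.

\begin{lemma}\label{lem:eluder}
Let $a_1,\ldots,a_T$ be actions, and let each of $g_1,\ldots,g_T$ be a difference of two functions in $\F$. If $\sum_{s<t}g_t(a_s)^2\le\beta$ for all $t\le T$, then
\[
\sum_{t=1}^T g_t(a_t)\le 1+dC+2\sqrt{d\beta T}.
\]
\end{lemma}

\begin{proof}
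For $\epsilon\ge1/T$, let $n(\epsilon)$ be the number of periods with $g_t(a_t)>\epsilon$. Place these periods, in increasing order, into $k=\lfloor\beta/\epsilon^2\rfloor+1$ initially empty lists, as follows. When $t$ arrives the lists hold disjoint sets of earlier periods, so some list $L$ has $\sum_{s\in L}g_t(a_s)^2\le\beta/k\le\epsilon^2$. Append $t$ to that list. The actions in each list form an $\epsilon$-eluder sequence, so no list is longer than $d$. Thus
\begin{equation}\label{eq:count}
n(\epsilon)\le kd\le d+d\beta/\epsilon^2 .
\end{equation}
Let $\eta\ge1/T$. Every real $x$ satisfies $x\le\eta+\int_\eta^\infty\mathbf{1}(x>\epsilon)\,\mathrm{d}\epsilon$, and $n(\epsilon)=0$ for $\epsilon\ge C$ by Assumption \ref{as:bounded}. Therefore
\begin{equation}\label{eq:layer}
\sum_{t=1}^T g_t(a_t)\le T\eta+\int_\eta^\infty n(\epsilon)\,\mathrm{d}\epsilon\le T\eta+dC+\frac{d\beta}{\eta}.
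\end{equation}
Take $\eta=1/T+\sqrt{d\beta/T}$.
\end{proof}

\subsection{Bayesian Regret Bounds.}

The two lemmas combine to give the main result.

\begin{proposition}\label{prop:main}
For every prior, every $T\in\mathbb{N}$, and every $\alpha\ge0$,
\[
\BR\le 1+dC+2\sqrt{dT\left[8\sigma^2\log(N_\alpha T)+4\alpha^2T\right]}.
\]
\end{proposition}

\begin{proof}
Let $Z=\max_{t\le T}Z_t$. By Jensen's inequality and Lemma \ref{lem:swap},
\[
\exp\left(\frac{\E Z-4\alpha^2T}{8\sigma^2}\right)\le\sum_{t=1}^T\E\exp\left(\frac{Z_t-4\alpha^2T}{8\sigma^2}\right)\le N_\alpha T,
\]
so $\E Z\le8\sigma^2\log(N_\alpha T)+4\alpha^2T$. Apply Lemma \ref{lem:eluder} on each sample path with $\beta=Z$. By \eqref{eq:regret} and concavity of the square root, $\BR\le1+dC+2\sqrt{dT\,\E Z}$.
\end{proof}

The bounds of Russo and Van Roy follow by substitution. We state them with their original constants. In each case Proposition \ref{prop:main} gives a square root term at most half as large.

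\begin{proposition}[{\cite[Propositions 9 and 10]{RV14}}]\label{prop:RV}
For $T\in\mathbb{N}$, $\alpha>0$, and $0<\delta\le1/(2T)$, let
\[
\beta_T^*=8\sigma^2\log(N_\alpha/\delta)+2\alpha T\Big(8C+\sqrt{8\sigma^2\log(4T^2/\delta)}\Big).
\]
Then $\BR$ is at most $1+(d+1)C$ plus any one of the following:
\begin{enumerate}
\item[(a)] $4\sqrt{d\beta_T^*T}$;
\item[(b)] $16\sigma\sqrt{d\,(1+o(1)+\dim_K(\F))\,T\log T}$, where $o(1)\to0$ as $T\to\infty$ with $\F$ and $\sigma$ fixed;
\item[(c)] $8\sigma\sqrt{2dT\log(2|\F|T)}$, if $\F$ is finite.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), use Proposition \ref{prop:main} at scale $\alpha'=\min\{\alpha,C\}$. Any one function in $\F$ is a $C$-cover, so $N_{\alpha'}=N_\alpha$. Since $T\le1/\delta$ and $(\alpha')^2\le\alpha C$, the term in square brackets is at most $\beta_T^*$. For (b), use scale $1/T$. The term in square brackets is then
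\[
8\sigma^2\log(N_{1/T}T)+4/T\le8\sigma^2(1+o(1)+\dim_K(\F))\log T
\]
for $T\ge2$, and for $T=1$ the regret is at most $C$. For (c), use scale $0$, at which $N_0=|\F|$.
\end{proof}

\subsection{Removing the Logarithm of the Horizon.}

The proof of the original theorem is now complete. We add a refinement that follows from the same two arguments. The factor $T$ inside the logarithm came from maximizing $Z_t$ over periods, and it can be avoided by letting $\beta$ depend on the threshold $\epsilon$.

\begin{proposition}
For $\alpha\ge0$, let $b=8\sigma^2\log N_\alpha+4\alpha^2T$. Then
\[
\BR\le2+dC+\sqrt{8dT(b+16\sigma^2)}.
\]
In particular, if $\F$ is finite then $\BR\le2+dC+8\sigma\sqrt{dT(2+\log|\F|)}$.
\end{proposition}

\begin{proof}
For $\epsilon\ge\eta\ge1/T$, let $\beta(\epsilon)=b+16\sigma^2\log(\epsilon/\eta)$, and let $n(\epsilon)$ count the periods with $g_t(A_t)>\epsilon$. Lemma \ref{lem:swap} and Markov's inequality give $\Prob(Z_t>\beta(\epsilon))\le\eta^2/\epsilon^2$. Apply \eqref{eq:count} with $g_t$ replaced by zero in the periods where $Z_t>\beta(\epsilon)$, and count those periods separately. This gives
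\[
\E n(\epsilon)\le d+\frac{d\beta(\epsilon)+T\eta^2}{\epsilon^2}.
\]
Recall that $n(\epsilon)=0$ for $\epsilon\ge C$, and note that $\int_\eta^\infty\epsilon^{-2}\log(\epsilon/\eta)\,\mathrm{d}\epsilon=1/\eta$. By \eqref{eq:regret} and the first inequality in \eqref{eq:layer},
\[
\BR\le2T\eta+dC+d(b+16\sigma^2)/\eta .
\]
Take $\eta=1/T+\sqrt{d(b+16\sigma^2)/(2T)}$. For finite $\F$, set $\alpha=0$.
\end{proof}

\section{Conclusion.}

The eluder dimension bound for posterior sampling follows from one exchange of the true and sampled models and one pigeonhole argument. The proof allows arbitrary priors, infinite classes, changing action sets, and unbounded sub-Gaussian noise whose law may depend on the parameter and the history. It relies on sampling from the correct posterior, and so does not supply the confidence sets that optimistic algorithms use. For posterior sampling itself, those sets are needed in neither the algorithm nor the proof.

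\end{document}
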